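# Data-Aware Stable Rank Normalization: Exact Solutions and a Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sanyal, Torr and Dokania found the matrix nearest to a linear layer $W$, in the Frobenius norm, that has a prescribed lower stable rank and keeps the top $k$ singular values of $W$. We study their problem for the mean squared change in the layer's *output*, under an arbitrary positive definite input second moment. Their theorem is the isotropic case. For $k=0$ we show that this non-convex problem has no duality gap, and we describe all its minimizers through one concave function of one variable. For $k=1$ the minimizers have the same two-part form. In both cases an exact minimizer can be computed in polynomial time. This range is sharp: the problem is NP-hard for every fixed $k\ge2$. If the outputs are weighted as well, it is NP-hard already for $k=0$, for every fixed rational target stable rank above one.

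## 1 Introduction

The generalization bound of Neyshabur, Bhojanapalli and Srebro [2] depends on each layer of a network through its spectral norm and its stable rank. This led Sanyal, Torr and Dokania [1] to *stable rank normalization* (SRN), which replaces a layer by the nearest matrix of a given stable rank, optionally keeping its top $k$ singular values. Their main theorem splits the layer into a leading part $S_1$ and a remainder $S_2$, and shows that the optimum is $\gamma_1S_1+\gamma_2S_2$ for explicit scalars $\gamma_1,\gamma_2$. The index $k=0$ gives the closest matrix, and $k=1$ is the one they use for training.

The Frobenius distance equals the change in a layer's output only for isotropic inputs. We remove this restriction. For $k\le1$ the two-part structure survives, but the scalars become matrices and the splitting direction is no longer a singular vector of the layer in general. For $k\ge2$ no efficiently computable solution exists unless P = NP.

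**Contributions**

- For $k=0$: strong duality, a description of all minimizers, and a bisection algorithm whose error bound halves with each eigenvector computation.
- For $k\in\{0,1\}$: an exact polynomial-time algorithm, with no commutativity, genericity or spectral gap assumption.
- NP-hardness for every fixed $k\ge2$, and for $k=0$ under two-sided diagonal weights.

## 2 Background and Intuitions

**Stable rank.** For $X\ne0$, $\operatorname{srank}(X)=\|X\|_F^2/\|X\|_2^2$, and $\operatorname{srank}(0)=0$. The singular values of the given matrix $W\in\mathbb R^{m\times n}$ are $\sigma_1\ge\sigma_2\ge\cdots$. The Euclidean norm of a vector is $|\cdot|$.

**The data-aware loss.** Write $\|Y\|_C^2=\operatorname{tr}(YCY^\top)$. If the input $a$ has second moment $C=\mathbb E\,aa^\top\succ0$, then
$$L(X):=\|X-W\|_C^2=\mathbb E\,|Xa-Wa|^2 .$$
Every least-squares loss $\|Y-XA\|_F^2$ with $AA^\top\succ0$ has this form up to an additive constant. Let $c=\lambda_{\min}(C)$. For $t>-c$ put
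$$\Gamma(t)=C(C+tI)^{-1},\qquad F(t)=t\,W\Gamma(t)W^\top .$$
Then
$$F(t)-F(t')=(t-t')\,W\Gamma(t)\Gamma(t')W^\top,\qquad F'(t)=W\Gamma(t)^2W^\top. \tag{1}$$

**Weighted nearness problems.** Under a *rank* constraint, minimizing $L$ is reduced-rank regression [3], and even two-sided weights admit a closed form [4]. Li and Lim [5] and Wang, Li and Lim [6] solve weighted problems with rank, norm, symmetry and eigenvalue constraints, among others. Wang [7] reduces nearness problems to singular values for a large class of orthogonally invariant divergences. Deng, Li and Zhang [8] obtain low-dimensional reformulations of weighted spectral problems under additional assumptions. We know of no earlier solution of the stable rank problem for general $C$.

**Quadratic optimization.** Our shifted inverses, and the kernel vector that appears when a shift is singular, come from the theory of trust regions [9]. Reducing a non-convex quadratic problem to a fixed number of multipliers is an idea used for problems with few quadratic constraints [10, 11]. Shu [12] proved that the unbalanced Procrustes problem is NP-hard, and Cauchy matrices occur in his reduction as in one of ours. That problem prescribes every singular value and makes the stable rank maximal. Here the stable rank is lowered, and only a fixed number of $W$'s own singular values are prescribed.

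## 3 Why Data-Aware Stable Rank Normalization?

**The isotropic solution can lose an unbounded factor.** Take $W=\operatorname{diag}(2,1)$, $C=\operatorname{diag}(\epsilon,1)$, $k=0$ and target stable rank $17/16$. The formula of [1] changes the second diagonal entry to $9/17$, so its loss exceeds $1/5$. The feasible matrix $\operatorname{diag}(4,1)$ has loss $4\epsilon$.

**The usual reductions do not apply.** For a rank constraint one substitutes $X'=XC^{1/2}$, but invertible factors can change the stable rank drastically [13]. The proof in [1] aligns the singular vectors of $X$ with those of $W$, which requires a loss invariant under rotations on both sides. Only invariance on the left remains, so we split $X$ along its leading *left* singular vector and optimize over that vector.

## 4 Data-Aware Stable Rank Normalization

**The problem statement.** Given $W$, $C\succ0$, $0\le k<\operatorname{rank}W$ and $1<r<\operatorname{srank}(W)$, find
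$$\mathrm{OPT}_k=\min_X L(X)\quad\text{s.t.}\quad \operatorname{srank}(X)=r,\qquad \sigma_i(X)=\sigma_i\ \ (1\le i\le k). \tag{2}$$
We leave out $r=1$, which is a rank constraint, and write $\rho=r-1$.

**The solution.** For $\mu\ge0$ and $0\le\nu\le c$, let $\Gamma_1=C(C-\nu I)^{+}$ and $\Gamma_2=C(C+\mu I)^{-1}$, where $+$ denotes the pseudoinverse. For a unit vector $u$ and $z\in\ker(C-\nu I)$, put $S_1=uu^\top W$, $S_2=W-S_1$ and
$$\widehat W=S_1\Gamma_1+S_2\Gamma_2+uz^\top,\qquad x=\widehat W^\top u,\qquad K=W\Gamma_1\Gamma_2W^\top. \tag{3}$$
Note that $z=0$ unless $\nu=c$.

**Theorem 1.**

**(a)** *Let $k=0$ and set $\nu=\rho\mu$. Let $\mathcal I=[0,c/\rho)$, with the right endpoint added if $W$ vanishes on $\ker(C-cI)$. The function*
$$g(\mu)=\mu\left[\operatorname{tr}(W\Gamma_2W^\top)-r\lambda_{\max}(K)\right]$$
*is concave on $\mathcal I$, attains its maximum at some $\mu>0$, and satisfies $\mathrm{OPT}_0=\max g$. For this $\mu$, the minimizers of (2) are exactly the matrices (3) for which $u$ is a top eigenvector of $K$ and $\|S_2\Gamma_2\|_F^2=\rho|x|^2$. A minimizer exists. It is unique if $\nu<c$ and the top eigenvalue of $K$ is simple.*

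**(b)** *Let $k=1$. A minimizer exists, and every minimizer has the form (3) with $\mu>0$ and*
$$|x|=\sigma_1,\qquad \|S_2\Gamma_2\|_F^2=\rho\sigma_1^2,\qquad W\Gamma_2x\in\mathbb Ru .$$
*These conditions are sufficient if $\nu<c$ and $u$ is a top eigenvector of $K$. For both $k=0$ and $k=1$, and all rational inputs, an exact minimizer with real algebraic entries can be computed in deterministic polynomial time.*

**(c)** *For every fixed $k\ge2$, it is NP-hard to decide from rational $W,C,r,\tau$ whether $\mathrm{OPT}_k\le\tau$.*

As an example, take $C=I$ and $k=0$. Then $u$ is a leading left singular vector of $W$, and $\Gamma_1,\Gamma_2$ are the scalars $\gamma_1=1/(1-\rho\mu)$ and $\gamma_2=1/(1+\mu)$. With $\gamma=\sqrt\rho\,\sigma_1/\|S_2\|_F$, the equation $g'=0$ reads $\gamma_2=\gamma\gamma_1$. It gives $\gamma_2=(\gamma+r-1)/r$, the formula of [1]. This minimizer is unique exactly when $\sigma_1>\sigma_2$.

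The formula of [1] for $k\ge1$ also persists, under an alignment condition that always holds when $C=I$.

**Proposition 2.** *Let $k\ge1$ and let $\Pi$ project onto $k$ leading left singular vectors of $W$. Put $S_1=\Pi W$ and $S_2=W-S_1$, and suppose $\mu>0$ solves $\|S_2\Gamma_2\|_F^2=r\sigma_1^2-\|S_1\|_F^2$. If $\Pi$ also projects onto $k$ leading eigenvectors of $W\Gamma_2W^\top$, then $S_1+S_2\Gamma_2$ solves (2).*

**Algorithm.** The exact algorithm of Theorem 1(b) uses quantifier elimination. For $k=0$ there is a much simpler numerical method. Define the *defect* $\Delta(u,X)=\|X\|_F^2-r|X^\top u|^2$.

> **Algorithm 1.** Set $\mu_-=0$, $\mu_+=c/\rho$ and $X_-=W$. Let $u_-$ be a leading left singular vector of $W$. Repeat $N$ times:
> 1. Set $\mu=(\mu_-+\mu_+)/2$ and $\nu=\rho\mu$.
> 2. Compute a top unit eigenvector $u$ of $K$, and form $\widehat W$ by (3).
> 3. Store $(\mu,u,\widehat W)$ as $(\mu_-,u_-,X_-)$ if $\Delta(u,\widehat W)>0$, and as $(\mu_+,u_+,X_+)$ otherwise.

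**Claim 3.** *From the output of Algorithm 1 and a bottom eigenvector of $C$, solving at most two scalar quadratic equations gives a matrix $X$ with $\operatorname{srank}(X)\le r$ and $L(X)\le\mathrm{OPT}_0+2^{-N}c\|W\|_F^2/\rho$.*

**Weighting the outputs as well.** For a rank constraint, a second weight adds no difficulty [4]. For stable rank it does.

**Theorem 4.** *Fix a rational $r>1$. Given a rational $W$ with $\operatorname{srank}(W)>r$, positive rationals $a_i,b_j$ and a rational $\tau$, it is NP-hard to decide whether some $X$ of stable rank $r$ has $\sum_{ij}a_ib_j(X_{ij}-W_{ij})^2\le\tau$.*

All proofs are in Appendix A.

## 5 Conclusion

Optimal stable rank normalization extends efficiently to arbitrary positive definite input second moments precisely when at most one singular value is preserved, unless P = NP. Our reductions need exponentially fine accuracy, so they leave open the existence of approximation schemes for the hard cases. We have not studied the effect of the data-aware normalization on training.

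## A Technical Proofs

Section A.1 proves Theorem 1. Sections A.2 and A.3 prove the other statements. Lemmas 5 and 6 and the cited facts (F1)–(F4) are in Section A.4.

A *pair* $(u,X)$ consists of a unit vector and a matrix. For a pair we write $x=X^\top u$, $w=W^\top u$ and $X_\perp=(I-uu^\top)X$, so that
$$L(X)=(x-w)^\top C(x-w)+\|X_\perp-S_2\|_C^2. \tag{4}$$

### A.1 Proof of the Main Theorem

#### Proof for Case (a)

Let $\mathcal L_\mu(u,X)=L(X)+\mu\Delta(u,X)$. Apply Lemma 5 with $\Omega=\mu I-r\mu uu^\top$. For $\mu\in\mathcal I$ and fixed $u$, the minimizers of $\mathcal L_\mu$ are exactly the matrices (3). By (1), the minimum is
$$g_u(\mu)=\operatorname{tr}F(\mu)-u^\top\big(F(\mu)-F(-\rho\mu)\big)u=\mu\left[\operatorname{tr}(W\Gamma_2W^\top)-r\,u^\top Ku\right].$$
This is smooth on $\mathcal I$, including the right endpoint when it belongs to $\mathcal I$, because $W$ then annihilates the pole. Differentiating with (1), and using $z\perp\Gamma_1w$, gives
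$$\Delta(u,\widehat W)=\|S_2\Gamma_2\|_F^2-\rho|x|^2=g_u'(\mu)-\rho|z|^2. \tag{5}$$

The function $g=\min_ug_u$ is continuous, and it is concave as an infimum of affine functions of $\mu$. As $\mu\downarrow0$ we have $g(\mu)/\mu\to\|W\|_F^2-r\sigma_1^2>0$. If $c/\rho\notin\mathcal I$, then $\lambda_{\max}(K)\to\infty$ and $g\to-\infty$ at that endpoint. So $g$ has a maximizer $\mu>0$. Let $U$ be the unit sphere of the top eigenspace of $K$ at this $\mu$.

*Some minimizer of $\mathcal L_\mu$ has zero defect.* Take $\mu_j\uparrow\mu$ and unit vectors $u_j$ with $g_{u_j}(\mu_j)=g(\mu_j)$. Then $g_{u_j}(\mu)\ge g(\mu)\ge g_{u_j}(\mu_j)$. By the mean value theorem, any limit point $u'$ of the $u_j$ has $g_{u'}'(\mu)\ge0$, and $u'\in U$ by continuity.

If $\mu=c/\rho$, take $u=u'$ and choose $z$ to make (5) vanish. Otherwise the same argument from the right gives $u''\in U$ with $g_{u''}'(\mu)\le0$. The sphere $U$ is connected up to sign and $g_u'$ is even in $u$, so (5) vanishes for some $u\in U$.

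*Optimality.* Consider the relaxation
$$(\mathrm R_0)\qquad \min L(X)\ \text{ over pairs with }\Delta(u,X)\le0 .$$
Every $X$ feasible for (2), with a leading left singular vector, is such a pair. Every such pair satisfies $L(X)\ge\mathcal L_\mu(u,X)\ge g(\mu)$. Since $\mu>0$, equality holds exactly for the minimizers of $\mathcal L_\mu$ with zero defect, and we have shown that one exists.

In any minimizer of $\mathcal L_\mu$, the vector $u$ maximizes $|X^\top u|$. Zero defect therefore means $\|X\|_F^2=r\|X\|_2^2$. Also $X\ne0$, because $XC+\Omega X=WC$. Thus $X$ is feasible for (2). This proves the value formula and the description of all minimizers. If $\nu<c$ and the top eigenvalue is simple, then $z=0$ and $uu^\top$ is determined, which gives uniqueness. ∎

#### Proof for Case (b)

*Structure.* Consider the relaxation
$$(\mathrm R_1)\qquad \min L(X)\ \text{ over pairs with }|x|\ge\sigma_1,\quad \|X_\perp\|_F^2\le\rho\sigma_1^2 .$$
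By coercivity it has an optimal pair. Take any optimal pair. With $u$ fixed, the two terms of (4) are minimized separately.

Since $|w|\le\sigma_1$, we have $|x|=\sigma_1$. By (F1), $(C-\nu I)x=Cw$ for some $\nu\le c$. A negative $\nu$ would give $|x|<\sigma_1$, so $\nu\ge0$ and $x=\Gamma_1w+z$. Next, $\|S_2\|_F^2\ge\|W\|_F^2-\sigma_1^2>\rho\sigma_1^2$. Hence $X_\perp$ is the projection of an exterior point onto a ball, so $X_\perp=S_2\Gamma_2$ with $\mu>0$ and $\|X_\perp\|_F^2=\rho\sigma_1^2$. In particular $\|X\|_F^2=r\sigma_1^2$ and $X\ne W$.

Suppose $\|X\|_2>\sigma_1$. Then $X$, paired with a leading left singular vector, satisfies both constraints strictly. It is therefore a local minimizer of the strictly convex function $L$, so $X=W$, a contradiction. Thus $\|X\|_2=\sigma_1$, and $(\mathrm R_1)$ and (2) have the same optimal matrices. Moreover $Xx=\sigma_1^2u$, which gives $W\Gamma_2x\in\mathbb Ru$.

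Conversely, suppose the stated conditions hold with $\nu<c$ and $u$ a top eigenvector of $K$. By Lemma 5, $(u,\widehat W)$ minimizes $L(X)-\nu|x|^2+\mu\|X_\perp\|_F^2$ over all pairs. Both constraints of $(\mathrm R_1)$ are tight at this pair, so it is optimal.

*Exact computation for $k\in\{0,1\}$.* For parameters $\mu>0$ and $\nu,\theta\in\mathbb R$, consider the following linear system in $\xi=(u,x)$:
$$(C-\nu I)x=CW^\top u,\qquad W\Gamma_2x=\theta u. \tag{6}$$
Put $b(\xi)=\|W\Gamma_2\|_F^2|u|^2-|\Gamma_2W^\top u|^2$, and impose
$$b(\xi)=\rho|x|^2,\qquad \begin{cases}\nu=\rho\mu&\text{if }k=0,\\ |x|^2=\sigma_1^2|u|^2&\text{if }k=1.\end{cases} \tag{7}$$
A nonzero solution has $u\ne0$, so we may scale it to $|u|=1$. Then $X=ux^\top+S_2\Gamma_2$ has $\|X_\perp\|_F^2=b(\xi)$, and $(u,X)$ is feasible for $(\mathrm R_k)$. Every optimal pair arises in this way, by the structure proved above and because its $u$ is a left singular vector of $X$.

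The loss depends only on the parameters. Indeed, the two terms of (4) equal $\nu(|x|^2-w^\top x)$ and $\operatorname{tr}F(\mu)-\mu w^\top\Gamma_2w-\mu b(\xi)$. The first equation of (6) gives $\mu\Gamma_2w+\nu x=(\mu+\nu)\Gamma_2x$, and the second gives $w^\top\Gamma_2x=\theta$. So for both values of $k$,
$$L(X)=\operatorname{tr}F(\mu)-(\mu+\nu)\theta+(\nu-\rho\mu)\sigma_1^2. \tag{8}$$

It remains to minimize (8) over the parameters for which (6)–(7) has a nonzero solution. Clear the powers of $\det(C+\mu I)$ from the denominators. Treat $\sigma_1^2$ as a fourth variable, fixed by the characteristic polynomial of $WW^\top$ and an isolating interval. Lemma 6 lets us restrict $\xi$ to polynomially many polynomial maps in a fixed number of variables without losing any feasible parameter value. By (F3), we find optimal algebraic parameters and a corresponding $\xi$ in polynomial time. The matrix $X$ is a rational function of these. ∎

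#### Proof for Case (c)

We first take $k=2$ and reduce from CLIQUE. Let the graph have $d\ge2$ vertices and clique number $\alpha$. Let $E_i$ be the diagonal $0/1$ matrix that marks the neighbours of vertex $i$.

The row space will be $P\oplus G$, with orthonormal bases $p_1,\dots,p_d$ and $e_0,\dots,e_d$. Before the two blocks are coupled, every unit vector of $P$ is an equally good leading singular vector, and $d$ singular values in $G$ are held at the ceiling $\sigma_2$. A weak coupling then puts the Motzkin–Straus polynomial into the second-order term of $\mathrm{OPT}_2$.

We use small parameters $\eta,\delta,\epsilon$, each of the form $2^{-\mathrm{poly}(d)}$ and chosen in that order. The notation $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}(d)}$, which does not depend on the displayed parameter or on later ones. We build a real instance and round it at the end. Put
$$\omega_i=\frac{i}{1000d^2},\qquad t_i=10+\omega_i\qquad(0\le i\le d).$$

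**Step 1: the block $P$.** Let $c_1=1.05$, $c_2=10^4$, and $c_l=2+l/(d+5)$ for $3\le l\le d+5$. Put $\psi_l(t)=c_lt/(c_l+t)$. These functions span the space of all $t\,p(t)/\prod_l(t+c_l)$ with $\deg p<d+5$. A member of the span is therefore freely and uniquely specified by
$$\text{its values at }-1,10,t_1,\dots,t_d\quad\text{and its derivatives at }-1,0,10. \tag{9}$$
The interpolation matrix is rational of polynomial bit size, so its inverse is $O^*(1)$.

Let
$$f=0.004\,\psi_1+0.995\,\psi_2+\frac{10^{-4}}{d+5}\sum_{l\ge3}\psi_l .$$
Direct evaluation gives
$$0.99<f'(10)<f'(0)<0.9991,\qquad 2.7<s^2:=f'(-1)<3,\qquad \gamma:=f(10)-f(-1)-11>0.022 .$$
For $i\ge1$ let $n_i=\omega_i-f(t_i)+f(10)$, which lies in $[0.0009\,\omega_i,\ \omega_i]$. Define $b_i>1$ and the diagonal matrix $N_i\succ0$ by
$$b_i^2=n_i^{-1}-\gamma^{-1},\qquad N_i^{-1}=\gamma^{-1}I+b_i^2(I-\eta E_i). \tag{10}$$
Then $N_i=n_iI+O^*(\eta)$.

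For $1\le j\le d$, let $f_j=\sum_lw_{jl}\psi_l$ have the same data (9) as $f$, except that $f_j(t_i)=f(10)+\omega_i-(N_i)_{jj}$ for $i\ge1$. For small $\eta$, each $w_{jl}$ is at least half the corresponding coefficient of $f$. Give row $p_j$ its own $d+5$ columns, with entries $\sqrt{w_{jl}}$ in $W$ and diagonal weights $c_l$ in $C$. The $P$-block of $F(t)$ is then $\operatorname{diag}(f_j(t))$.

**Step 2: the block $G$.** Put
$$\Omega_G=\operatorname{diag}(t_0,\dots,t_d),\qquad Z_G=\operatorname{diag}(s/6,1,\dots,1),\qquad v=\big(\sqrt{s^2-1-d\delta^2},\delta,\dots,\delta\big)^\top,$$
$$D=(Z_G\Omega_G)^{-1},\qquad T=\big(D(I+vv^\top)D\big)^{1/2},\qquad R=T-\Omega_G^{-1},\qquad W_G=D^{-1}T .$$
Then
$$W_GW_G^\top=I+vv^\top,\qquad Z_G+\Omega_GZ_GR=W_G. \tag{11}$$

We check that $R\succ0$. Let $\zeta=Dv$. The integral formula for the square root and the Sherman–Morrison formula give
$$R\succeq T-D=\frac2\pi\int_0^\infty\frac{t^2(D^2+t^2I)^{-1}\zeta\zeta^\top(D^2+t^2I)^{-1}}{1+\zeta^\top(D^2+t^2I)^{-1}\zeta}\,dt\ \succeq\ \frac1{s^2}\left[\frac{\zeta_i\zeta_j}{D_{ii}+D_{jj}}\right]_{ij}.$$
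The numbers $D_{ii}$ are separated by $1/\mathrm{poly}(d)$. Cauchy's determinant formula therefore gives $R\succeq\delta^22^{-\mathrm{poly}(d)}I$.

Give the rows of $G$ a further $d+1$ columns, with entries $W_G$ and weight matrix $R^{-1}$. At $\delta=0$ we have $R=\operatorname{diag}(\tfrac12,0,\dots,0)$ and $W_G=\operatorname{diag}(s,1,\dots,1)$. So for small $\delta$ we have $C\succeq1.05\,I$, and for $t\in[-1,11]$,
$$F_G(t):=tW_G(I+tR)^{-1}W_G^\top=\operatorname{diag}\Big(\frac{2s^2t}{2+t},t,\dots,t\Big)+O^*(\delta). \tag{12}$$

**Step 3: the coupling.** For $1\le i\le d$, let $h_i=\sum_lh_{il}\psi_l$ have $h_i(t_i)=b_i(N_i)_{ii}$ and all other data (9) equal to zero. In row $e_i$, put the entries $\epsilon h_{il}/\sqrt{w_{il}}$ in the columns of row $p_i$. All entries of $W$ not yet specified are zero.

The only nonzero entries of $F(t)$ between $P$ and $G$ are $p_i^\top F(t)e_i=\epsilon h_i(t)$. In particular $WW^\top=F'(0)$ is block diagonal, and
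$$\sigma_1^2=s^2+O^*(\epsilon^2),\qquad \sigma_2^2=1+O^*(\epsilon^2).$$

For a unit vector $y\in P$, let $\Omega_y=(10I-11yy^\top)\oplus\Omega_G$. At $\epsilon=0$, the matrix $Z$ that Lemma 5 associates with $\Omega_y$ satisfies, by (1) and (11),
$$ZZ^\top=H_0:=\big(s^2yy^\top+f'(10)(I-yy^\top)\big)\oplus Z_G^2 .$$
Set $r=\operatorname{tr}H_0/s^2$, which does not depend on $y$. At $\epsilon=0$ we have $\|W\|_F^2-\operatorname{tr}H_0\ge f'(0)-s^2/36>0.9$. Hence $1<r<\operatorname{srank}(W)$ for small $\epsilon$.

**Step 4: a dual bound and its expansion.** Put $A_0=F(10)-F(-1)$ and $A_i=F(t_i)-F(10)$ for $i\ge1$. For an orthogonal matrix $V$, let
$$\phi_y(V)=\Phi(V\Omega_yV^\top)=\operatorname{tr}F(10)-(Vy)^\top A_0Vy+\sum_{i=1}^d(Ve_i)^\top A_iVe_i ,$$
with $\Phi$ as in Lemma 5. Suppose $X$ is feasible and $Vy$ is its leading left singular vector. Then $|X^\top Ve_i|\le\sigma_2$, so Lemma 5 gives
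$$L(X)\ge\phi_y(V)-\beta,\qquad \beta:=(10r-11)\sigma_1^2+\sigma_2^2\sum_i\omega_i. \tag{13}$$

The matrix $A_0$ is block diagonal with $P$-block $(11+\gamma)I$, so $\kappa:=\phi_y(I)$ does not depend on $y$. Since $H_0$ commutes with $\Omega_y$, the last part of Lemma 5 shows that $I$ is a critical point of $\phi_y$ when $\epsilon=0$. Consequently,
$$\text{the gradient of }\phi_y\text{ on the orthogonal group is }O^*(\epsilon)\text{ when }V=I+O^*(\epsilon). \tag{14}$$

For a linear map $Y:G\to P$, put $J_Y=\begin{pmatrix}0&Y\\-Y^\top&0\end{pmatrix}$, $Y_i=Ye_i$ and $a=Y^\top y$. Expanding the exponential gives, for $Y=O^*(1)$,
$$\phi_y(e^{\epsilon J_Y})=\kappa+\epsilon^2Q_y(Y)+O^*(\epsilon^3), \tag{15}$$
$$Q_y(Y)=a^\top\big((11+\gamma)I-A_0^G\big)a+\sum_{i=1}^d\Big(Y_i^\top A_i^PY_i-e_i^\top A_i^GY^\top Y_i+2h_i(t_i)\,p_i^\top Y_i\Big).$$
Here the superscripts denote diagonal blocks at $\epsilon=0$.

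Write $Y=ya^\top+Y^\perp$. By (1), $e_i^\top A_i^Ge_0=\omega_i\,e_i^\top H_0e_0=0$. So $Q_y$ does not depend on $Y^\perp e_0$, which we set to zero. Now use $A_i^P=\omega_iI-N_i$, the identity $h_i(t_i)p_i=b_iN_ip_i$, and (12). Up to $O^*(\delta)$ in its coefficients, $Q_y$ equals
$$\kappa'+\gamma_0a_0^2+\sum_{i=1}^d\Big(\gamma a_i^2-(Y_i-b_ip_i)^\top N_i(Y_i-b_ip_i)\Big),$$
where $\kappa'=\sum_ib_i^2(N_i)_{ii}$ and $\gamma_0=11+\gamma-11s^2/3>\gamma$.

This expression is strongly concave in $Y^\perp$. Its maximum over $Y^\perp$ is
$$\kappa'+\gamma_0a_0^2+\sum_{i=1}^d\Big(\gamma a_i^2-\frac{(a_i-b_iy_i)^2}{y^\top N_i^{-1}y}\Big).$$
By (10) this is strongly convex in $a$, with minimum $\kappa'-\sum_ib_i^2y_i^2/(y^\top N_i^{-1}y-\gamma^{-1})$. The moduli of concavity and convexity are at least $2^{-\mathrm{poly}(d)}$, independently of $\delta$, so both properties persist for $Q_y$ when $\delta$ is small. Thus $Q_y$ has a stationary point $Y(y)=O^*(1)$, at which its value is
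$$q(y):=\min_a\max_{Y^\perp}Q_y=\kappa'-\sum_{i=1}^d\frac{y_i^2}{1-\eta\,y^\top E_iy}+O^*(\delta).$$
By (F4),
$$q_*:=\min_yq(y)=\kappa'-1-\eta(1-1/\alpha)+O(\eta^2)+O^*(\delta). \tag{16}$$

**Step 5: the lower bound.** Let $X$ be feasible. Write its leading left singular vector as $u=y\cos\vartheta+e\sin\vartheta$, with unit vectors $y\in P$ and $e\in G$, and $0\le\vartheta\le\pi/2$. The rotation $V_\vartheta=\exp(-\vartheta J_{ye^\top})$ maps $y$ to $u$.

First let $\epsilon=0$. By (12), $y^\top A_0y-u^\top A_0u\ge0.02\sin^2\vartheta\ge0.008\,\vartheta^2$. The function $\vartheta\mapsto(V_\vartheta e_i)^\top A_iV_\vartheta e_i$ has derivative zero at $0$, and its second derivative is bounded by $4\|A_i\|_2\le12\omega_i$. Also $\sum_i\omega_i\le10^{-3}$. Restoring $\epsilon$ changes the derivative of $\phi_y(V_\vartheta)$ by $O^*(\epsilon)$. Therefore
$$\phi_y(V_\vartheta)\ge\kappa+0.002\,\vartheta^2-O^*(\epsilon)\,\vartheta .$$
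The right side is at least $\kappa+\epsilon^2q_*$ unless $\vartheta=O^*(\epsilon)$.

In that remaining case put $a=-\vartheta e/\epsilon=O^*(1)$, and let $Y^\perp$ maximize $Q_y$ for this $a$. The matrix $V=V_\vartheta\exp(\epsilon J_{Y^\perp})$ maps $y$ to $u$, and it differs from $\exp(\epsilon J_{ya^\top+Y^\perp})$ by $O^*(\epsilon^2)$. By (14) and (15), $\phi_y(V)\ge\kappa+\epsilon^2q(y)-O^*(\epsilon^3)$.

In both cases (13) gives $L(X)\ge\kappa-\beta+\epsilon^2q_*-O^*(\epsilon^3)$.

**Step 6: the upper bound.** Let $y$ attain $q_*$ and let $V=\exp(\epsilon J_{Y(y)})$. Let $Z$ be the matrix of Lemma 5 for $V\Omega_yV^\top$, and put $H=V^\top ZZ^\top V=H_0+O^*(\epsilon)$.

Replacing $\epsilon$ by $-\epsilon$ conjugates $H$ by $(-I)\oplus I$. So the $P$- and $G$-blocks of $H$ are even in $\epsilon$, and they agree with those of $H_0$ up to $O^*(\epsilon^2)$.

Next let $p\in P$ be a unit eigenvector of $\Omega_y$ with eigenvalue $t\ne t_j$. By Lemma 5, the derivative of $\phi_y(V\exp(\lambda J_{pe_j^\top}))$ at $\lambda=0$ is $2(t_j-t)\,p^\top He_j$. By the Taylor expansion underlying (15), together with (14), it also equals $\epsilon$ times the derivative of $Q_y$ at $Y(y)$ in the direction $pe_j^\top$, up to $O^*(\epsilon^2)$. Since $Y(y)$ is stationary, $p^\top He_j=O^*(\epsilon^2)$.

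Hence $H$ is within $O^*(\epsilon^2)$ of a symmetric matrix $H'$ that commutes with $\Omega_y$ and satisfies
$$y^\top H'y=\sigma_1^2,\qquad e_i^\top H'e_i=\sigma_2^2\quad(1\le i\le d),\qquad \operatorname{tr}H'=r\sigma_1^2 .$$
The trace is adjusted on the eigenspace of $\Omega_y$ for the eigenvalue $10$. On that space the eigenvalues of $H'$ are within $O^*(\epsilon)$ of $f'(10)$ or $s^2/36$, so they lie in $(0.07,\sigma_2^2)$.

Put $X=V(H')^{1/2}H^{-1/2}V^\top Z$. Then $XX^\top=VH'V^\top$, so $X$ is feasible. Also $X-Z=O^*(\epsilon^2)$ and $\operatorname{tr}(\Omega_yH')=\beta$. Lemma 5 gives $L(X)=\phi_y(V)-\beta+O^*(\epsilon^4)$. With (15) and Step 5,
$$\mathrm{OPT}_2=\kappa-\beta+\epsilon^2q_*+O^*(\epsilon^3).$$

Consecutive values of $\alpha$ change the term $\eta(1-1/\alpha)$ in (16) by at least $\eta/d^2$. Choose $\eta,\delta,\epsilon$ so that all error terms in $\mathrm{OPT}_2$ total less than $\epsilon^2\eta/(10d^2)$. The numbers $\kappa,\beta,\kappa'$ are explicit. So for any $\alpha_0$, an explicit threshold separates $\alpha\ge\alpha_0$ from $\alpha<\alpha_0$ with margin $2^{-\mathrm{poly}(d)}$.

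**Step 7: larger $k$.** Replace $(W,C,r,k)$ by $\big((M)\oplus W,\ (1)\oplus C,\ 1+r\sigma_1^2/M^2,\ k+1\big)$ with $M$ large. Taking direct sums shows that the optimum does not increase.

Conversely, a new optimal matrix $X'$ lies within $O^*(1)$ of $(M)\oplus W$, uniformly in $M$. Eliminate the off-diagonal part of its first row and column, using factors $I+O^*(1/M)$. The resulting Schur complement is within $O^*(1/M)$ of the lower right block of $X'$. Its $i$-th singular value is within $O^*(1/M)$ of $\sigma_{i+1}(X')$. Replacing its singular values by these numbers gives a matrix feasible for the old instance. So the two optima differ by $O^*(1/M)$. Apply this $k-2$ times, each time with a sufficiently large $M=2^{\mathrm{poly}(d)}$.

**Step 8: rounding.** The data and the threshold can be computed to any polynomial number of bits in polynomial time. Round them to accuracy $\chi$. In our instance the required sum $r\sigma_1^2-\sum_{i\le k}\sigma_i^2$ lies inside $[0,(m-k)\sigma_k^2]$ with a constant margin, and $m\le n$. So the rounded instance is feasible.

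A feasible matrix for either instance can be made feasible for the other as follows. Reset its top $k$ squared singular values, cap the others at the new $\sigma_k^2$, and then move those monotonically until they have the required sum. This changes the matrix, and hence the optimum, by $O^*(\sqrt\chi)$. A suitable $\chi=2^{-\mathrm{poly}(d)}$ preserves the separation. ∎

### A.2 Proofs of Proposition 2 and Claim 3

**Proof of Proposition 2.** The alignment condition gives $S_1\Gamma_2S_2^\top=0$. Also $\|S_2\Gamma_2\|_2\le\sigma_{k+1}$, so $S_1+S_2\Gamma_2$ is feasible. For any feasible $X$, let $\Pi'$ project onto $k$ leading left singular vectors of $X$. Lemma 5 with $\Omega=\mu(I-\Pi')$ and Ky Fan's maximum principle give
$$L(X)+\mu\big(r\sigma_1^2-\|S_1\|_F^2\big)\ge\operatorname{tr}\big((I-\Pi')F(\mu)\big)\ge\operatorname{tr}\big((I-\Pi)F(\mu)\big).$$
Both inequalities are equalities for $X=S_1+S_2\Gamma_2$ and $\Pi'=\Pi$. ∎

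**Proof of Claim 3.** Since $0<\Delta(u_-,X_-)\le\|W\|_F^2$,
$$\mathcal L_{\mu_+}(u_-,X_-)=g(\mu_-)+(\mu_+-\mu_-)\Delta(u_-,X_-)\le\mathrm{OPT}_0+2^{-N}c\|W\|_F^2/\rho .$$
We follow a path from $(u_-,X_-)$ on which $\mathcal L_{\mu_+}$ does not increase and which reaches $\Delta\le0$. At a point with $\Delta=0$ we have $L=\mathcal L_{\mu_+}$ and $\operatorname{srank}(X)\le r$, as required.

On the first leg, move $X_\perp$ linearly to its optimal value $S_2\Gamma(\mu_+)$. From then on keep $X_\perp$ optimal, and describe pairs by $(u,x)$ up to scale. Then $\mathcal L_{\mu_+}=Q(u,x)/|u|^2$ for the quadratic form
$$Q(u,x)=\|x^\top-u^\top W\|_C^2-\rho\mu_+|x|^2+|u|^2\operatorname{tr}F(\mu_+)-u^\top F(\mu_+)u .$$

If $\mu_+$ was ever updated, the form $Q-g(\mu_+)|u|^2$ is positive semidefinite and has $(u_+,x_+)$ in its kernel. Choose the sign of this vector so that $u_-^\top u_+\ge0$. Along $(u_-,x_-)+t(u_+,x_+)$, $0\le t\le\infty$, the form is constant and $|u|$ increases. So $\mathcal L_{\mu_+}$ does not increase, and the path ends at $(u_+,X_+)$.

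Otherwise $\rho\mu_+=c$. Choose a unit $z\in\ker(C-cI)$ with $z^\top W^\top u_-\ge0$. Along $(u_-,x_-+tz)$ the form $Q$ changes by $-2ct\,z^\top W^\top u_-\le0$, while $\Delta\to-\infty$.

On each leg, $\Delta=0$ is a quadratic equation in the parameter. ∎

### A.3 Proof for Two-Sided Weights

We reduce from PARTITION: given $\pi\in\mathbb Z^m$, is some sign vector orthogonal to $\pi$? Pad $\pi$ with zeros so that $m>\max(4\rho+1,\,9/\rho)$.

Let the row weights be $a_i=1+i/m^2$, and put $A=\operatorname{diag}(a_i)$. The columns come in groups $l=0,\dots,m$, with weights $b_0=\rho(1+1/m)$ and $b_l=2\rho+l$ for $l\ge1$. Put
$$R_l=(b_lA+I)^{-1},\qquad D_l=I-rR_l=\operatorname{diag}\Big(\frac{a_ib_l-\rho}{a_ib_l+1}\Big),\qquad d_l(u)=u^\top D_lu .$$
The diagonal entries of $D_0$ lie in $(0,3/m)$. Those of $D_l$ for $l\ge1$ are at least $1/2$.

*The Lagrangian.* Let $\mathcal L(u,X)$ be the two-sided loss plus $\Delta(u,X)$. For fixed $u$ it separates over columns. For a column $w$ of $W$ in group $l$, put $y=(I-R_l)w$. The term for this column is strictly convex because $d_l(u)>0$. Its minimizer is $y+r(u^\top y)R_lu/d_l(u)$, and its minimum is $w^\top y-r(u^\top y)^2/d_l(u)$.

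Let $M_l=\sum yy^\top$, summed over group $l$, and let $\kappa=\sum w^\top y$, summed over all columns. Then
$$\min_X\mathcal L(u,X)=\kappa-r\sum_l\frac{u^\top M_lu}{d_l(u)},$$
and the minimizing $X$ has defect
$$\sum_l\left[\operatorname{tr}M_l+\frac{2r\,u^\top R_lM_lu}{d_l(u)}+\frac{(r^2|R_lu|^2-r)\,u^\top M_lu}{d_l(u)^2}\right]. \tag{17}$$
Any rational matrices $M_l\succ0$ can be realized by polynomially many rational columns. To see this, take an $LDL^\top$ factorization and write each pivot $p/q=pq/q^2$ as a sum of rational squares, using the binary expansion of $pq$.

*The choice of $M_l$.* Let $\bar d_l=\operatorname{tr}D_l/m$, $\widehat D_l=D_l/\bar d_l$ and $\hat d_l=d_l/\bar d_l$. With rationals $\lambda_l$ large enough for positive definiteness, set
$$M_0=\lambda_0D_0-\bar d_0\sum_{l\ge1}\widehat D_l-\pi\pi^\top,\qquad M_l=\lambda_lD_l-\bar d_l\widehat D_0\quad(l\ge1).$$
With $\tau=\kappa-r(\sum_l\lambda_l-2m)$, we obtain
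$$\min_X\mathcal L(u,X)=\tau+r\,\frac{(\pi^\top u)^2}{d_0(u)}+r\sum_{l\ge1}\left(\frac{\hat d_l(u)}{\hat d_0(u)}+\frac{\hat d_0(u)}{\hat d_l(u)}-2\right)\ge\tau .$$

Equality holds exactly when $\pi^\top u=0$ and all $\hat d_l(u)$ have a common value $\theta$. In that case the rational function
$$b\mapsto\sum_i\Big(u_i^2-\frac\theta m\Big)\frac{a_ib-\rho}{a_ib+1}$$
has $m+1$ zeros and a numerator of degree at most $m$, so it vanishes identically. The poles of its terms are distinct, so $u_i^2=1/m$ for all $i$. Thus equality holds exactly when $\sqrt m\,u$ solves the PARTITION instance.

*Making the defect vanish.* At such a $u$, the expression (17) can be evaluated from $u_i^2=1/m$ and $\pi^\top u=0$ alone. The result is an explicit rational affine function of $(\lambda_0,\dots,\lambda_m)$. Using $rR_l=I-D_l$, the coefficient of $\lambda_l$ is
$$\frac{(\operatorname{tr}D_l)^2-\operatorname{tr}(D_l^2)-m\rho}{\operatorname{tr}D_l}.$$
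It is negative for $l=0$, since $9<m\rho$. It is positive for $l=1$, since $m(m-1)/4>m\rho$. Increase $\lambda_0$ or $\lambda_1$ so that the affine function is zero, and build $W$ and $\tau$ from these values.

*Correctness.* If $X$ has stable rank $r$ and loss at most $\tau$, its leading left singular vector gives $\mathcal L(u,X)\le\tau$, and hence a partition.

Conversely, a partition gives a global minimizer $(u,X)$ of $\mathcal L$ with value $\tau$ and zero defect. Then $u$ maximizes $|X^\top u|$, and $|X^\top u|^2=\sum_lu^\top M_lu/d_l(u)^2>0$. So $X$ has stable rank $r$ and loss $\tau$.

In this last case $\tau>0$, since $X=W$ and stationarity would force $(I-ruu^\top)X=0$. Evaluating $\mathcal L\ge\tau$ at $W$ then shows $\operatorname{srank}(W)>r$. So if the constructed $W$ has stable rank at most $r$, there is no partition, and the reduction outputs a fixed no-instance. ∎

### A.4 Auxiliary Lemmas

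We use the following published facts.

- **(F1)** [9] If $x$ minimizes $(x-w)^\top C(x-w)$ on a sphere of positive radius centred at $0$, then $(C-\nu I)x=Cw$ for some $\nu$ with $C-\nu I\succeq0$.
- **(F2)** [14] The image of the unit sphere of a real space of dimension at least three under a pair of quadratic forms is convex.
- **(F3)** [15] For first-order formulas over $\mathbb R$ with rational coefficients and a fixed total number of variables, one can decide satisfiability and compute an algebraic satisfying point in time polynomial in the formula length, the degrees and the bit size.
- **(F4)** [16, 17] For a graph with clique number $\alpha$, we have $\max_{|y|=1}\sum_i\sum_{j\sim i}y_i^2y_j^2=1-1/\alpha$. CLIQUE and PARTITION are NP-complete.

**Lemma 5.** *Let $\Omega=\sum_it_iq_iq_i^\top$, where $(q_i)$ is an orthonormal basis of $\mathbb R^m$ and $t_i>-c$. Put $Z=\sum_iq_iq_i^\top W\Gamma(t_i)$ and $\Phi(\Omega)=\sum_iq_i^\top F(t_i)q_i$. Then $Z$ is the unique solution of $ZC+\Omega Z=WC$, and for all $X$,*
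$$L(X)+\operatorname{tr}(\Omega XX^\top)=\Phi(\Omega)+\sum_i\|q_i^\top(X-Z)\|_{C+t_iI}^2 .$$
*This identity extends to $t_i=-c$, with a pseudoinverse, if $W$ vanishes on $\ker(C-cI)$. Under the rotation $\dot q_j=q_i$, $\dot q_i=-q_j$, the derivative of $\Phi$ is $2(t_j-t_i)\,q_i^\top ZZ^\top q_j$.*

*Proof.* Both the equation for $Z$ and the identity separate over the rows $q_i^\top X$. The identity follows by completing the square in each row, using $C-C(C+tI)^{-1}C=t\Gamma(t)$. In the singular case the same computation applies on $\ker(C-cI)^\perp$, and the kernel contributes zero to both sides. The derivative of $\Phi$ is $2q_i^\top(F(t_j)-F(t_i))q_j$, which has the stated value by (1). ∎

**Lemma 6.** *Let $M,A,B$ be matrices of rational polynomials in a fixed number of variables $\lambda$, given densely, with $A$ and $B$ symmetric. One can compute in polynomial time a list of polynomial maps $\xi_j(\lambda,\lambda')$, in a fixed number of variables, with the following property. For each real $\lambda$, if $M\xi=0$ and $\xi^\top A\xi=\xi^\top B\xi=0$ have a common nonzero solution, then some $\xi_j(\lambda,\lambda')$ is one.*

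*Proof.* If $E=\ker M$ has dimension $j\ge1$, the coefficient of $t^{j-1}$ in $\operatorname{adj}(M^\top M+tI)$ is a positive multiple $\Pi_0$ of the orthogonal projector onto $E$. So $\Pi_0$ always belongs to a polynomial-size list of polynomial matrices. If $\dim E\le2$, two columns of $\Pi_0$ span $E$.

Suppose $\dim E\ge3$. The image of the unit sphere of $E$ under the two forms is compact, is convex by (F2), and contains $0$. So $0$ is a convex combination of at most three of its extreme points. Each extreme point of a compact convex planar set is the unique result of minimizing one linear functional and then a second one among the minimizers.

For the first functional, the minimizing vectors form the unit sphere of
$$E_1=E\cap\ker\big(\Pi_0(\alpha_1A+\alpha_2B-\alpha_3I)\big)$$
for suitable reals $\alpha_1,\alpha_2,\alpha_3$. This is again the kernel of a polynomial matrix, so the same construction gives a multiple $\Pi_1$ of its projector. Repeating with the second functional gives $E_2\subseteq E_1$ and $\Pi_2$. Every nonzero column of $\Pi_2$, once normalized, maps to the extreme point.

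Take one such column for each of the three extreme points, together with three independent columns of $\Pi_0$. They span a subspace of $E$ of dimension at least three. By (F2), this subspace contains a nonzero common zero of the two forms.

The list therefore consists of the linear combinations, with variable coefficients, of six such columns, over all choices of kernel dimensions and column indices. It has polynomial length and uses $24$ extra variables. Adjugates of polynomial matrices in a fixed number of variables can be computed in polynomial time, and they are nested only three deep. ∎
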